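# A Short Proof That Benson's and Geoffrion's Definitions of Proper Efficiency Agree for the Nonnegative Orthant

Claude

*Autonomous unpublished manuscript*

Benson showed in 1979 that, when finitely many objectives are ordered by the nonnegative orthant, his definition of proper efficiency selects the same solutions as Geoffrion's. The standard proofs follow sequences of feasible points and extract subsequences along which the set of worsening objectives is fixed. We give a direct proof which, like the original theorem, needs no convexity, continuity or closedness assumption. It rests on one observation: for a given objective and a given constant, the strict form of Geoffrion's bound holds exactly when a single explicit vector lies outside the cone used in Benson's definition. Each implication then takes a few lines, without subsequences, compactness, separation theorems or a division into cases.

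## 1. Introduction

Let $X \subseteq \mathbf{R}^n$ be nonempty, let $J=\{1,\dots,p\}$ with $p \geqslant 2$, and let $f=(f_1,\dots,f_p)\colon X \to \mathbf{R}^p$ be arbitrary. Throughout, the domination cone is the nonnegative orthant $S=\mathbf{R}^p_+$, and $t \geqslant u$ means $t-u \in S$. We are concerned with two ways of distinguishing among the solutions of

$$VMAX\colon f(x) \text{ subject to } x \in X. \tag{P}$$

DEFINITION 1.1. A point $\bar x \in X$ is *efficient* for (P) if no $x \in X$ satisfies both $f(x) \geqslant f(\bar x)$ and $f(x) \neq f(\bar x)$.

At an efficient point, a gain in one objective is always accompanied by a loss in another. Geoffrion [4] asked that the gain be at most a fixed multiple of one of the losses.

DEFINITION 1.2 (Geoffrion). An efficient point $\bar x$ is *properly efficient* for (P) if some $M>0$ has the following property. Whenever $i \in J$, $x \in X$ and $f_i(x)>f_i(\bar x)$, there is an index $j \neq i$ such that

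$$f_j(x)<f_j(\bar x) \quad\text{and}\quad \frac{f_i(x)-f_i(\bar x)}{f_j(\bar x)-f_j(x)} \leqslant M. \tag{1.1}$$

Borwein [2] and Benson [1] gave geometric definitions that also apply to other domination cones. The main result of Benson's paper [1, Theorem 3.2] is that his definition is equivalent to Definition 1.2 when $S=\mathbf{R}^p_+$. He proves one implication by a sequential argument and refers, for the other, to an adaptation of a proof in [2]. Sequential proofs of both implications appear in the books of Sawaragi, Nakayama and Tanino [7] and Ehrgott [3]. Huong [6] gives a detailed one in the wider setting of approximate solutions.

In this paper we prove the theorem by expressing both definitions in terms of the same $p$ vectors. These vectors are not new. Weidner [8, Proposition 7] uses them to compare Geoffrion's definition with that of Henig [5]. Our contribution is to test them for membership in Benson's cone itself, which yields both implications directly.

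Section 2 recalls Benson's definition and describes his cone by inequalities. Section 3 contains the proof, which uses no result from the literature. In Section 4 we compare it with earlier arguments, and Section 5 concludes.

## 2. Benson's Definition of Proper Efficiency

Benson's definition is stated in terms of the following construction.

DEFINITION 2.1. The *projecting cone* of $A \subseteq \mathbf{R}^p$ is $P(A)=\{\lambda a \mid \lambda \geqslant 0,\ a \in A\}$.

Fix $\bar x \in X$, and put

$$y(x)=f(x)-f(\bar x), \qquad C=P[f(X)-S-\{f(\bar x)\}].$$

Thus $C$ consists of the vectors $\lambda[y(x)-s]$ with $\lambda \geqslant 0$, $x \in X$ and $s \in S$. We write $\operatorname{cl} C$ for its closure.

DEFINITION 2.2 (Benson). An efficient point $\bar x$ is *properly efficient* for (P) if $\operatorname{cl} C \cap S=\{0\}$.

For fixed $\lambda>0$ and $x$, the vectors $\lambda[y(x)-s]$ with $s \in S$ are exactly those $h$ with $h \leqslant \lambda y(x)$. The value $\lambda=0$ adds nothing, since $0=y(\bar x)$. Hence

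$$C=\{h \in \mathbf{R}^p \mid h \leqslant \lambda y(x) \text{ for some } \lambda>0 \text{ and } x \in X\}. \tag{2.1}$$

In particular, any vector lying below a positive multiple of a point of $C$ belongs to $C$.

## 3. The Equivalence Theorem

For $i \in J$ and $M>0$, define the *test vector*

$$v(i,M)=\Big(-\frac1M,\ \dots,\ -\frac1M,\ 1,\ -\frac1M,\ \dots,\ -\frac1M\Big),$$

where the entry $1$ is in position $i$. It represents a unit gain in objective $i$ at a cost of $1/M$ in each of the others. The next lemma says that this one vector decides Geoffrion's bound.

LEMMA 3.1. *Let $i \in J$ and $M>0$. Then $v(i,M) \notin C$ if and only if, for every $x \in X$ with $y_i(x)>0$, some $j \neq i$ satisfies $y_j(x)<0$ and $y_i(x)/[-y_j(x)]<M$.*

*Proof.* The second statement fails exactly when some $x \in X$ satisfies

$$y_i(x)>0 \quad\text{and}\quad y_j(x) \geqslant -y_i(x)/M \ \text{ for all } j \neq i. \tag{3.1}$$

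If (3.1) holds, then $v(i,M) \leqslant y(x)/y_i(x)$, so $v(i,M) \in C$ by (2.1). Conversely, if $v(i,M) \leqslant \lambda y(x)$ with $\lambda>0$, then $y_i(x) \geqslant 1/\lambda>0$ and $y_j(x) \geqslant -1/(\lambda M) \geqslant -y_i(x)/M$ for all $j \neq i$, which is (3.1). ∎

Benson's theorem now follows.

THEOREM 3.2. *Let $S=\mathbf{R}^p_+$, and let $X$ and $f$ be arbitrary. A point is properly efficient for* (P) *in the sense of Definition* 1.2 *if and only if it is properly efficient in the sense of Definition* 2.2.

*Proof.* Both definitions require efficiency, so let $\bar x$ be efficient. Since $M$ can be enlarged, Definition 1.2 is unchanged if "$\leqslant M$" in (1.1) is replaced by "$<M$". By Lemma 3.1, it therefore says that

$$\text{for some } M>0, \text{ none of } v(1,M),\dots,v(p,M) \text{ lies in } C. \tag{3.2}$$

We show that (i) condition (3.2) implies $\operatorname{cl} C \cap S=\{0\}$, and (ii) the converse holds.

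(i) Take $M$ as in (3.2). Let $h \in S$ be nonzero, say $h_i>0$. Every component of $2h/h_i$ strictly exceeds the corresponding component of $v(i,M)$. Hence $v(i,M) \leqslant 2w/h_i$ for all $w$ in a neighborhood of $h$. No such $w$ lies in $C$, for otherwise (2.1) would give $v(i,M) \in C$. Thus $h \notin \operatorname{cl} C$. Since $0 \in C$, we obtain $\operatorname{cl} C \cap S=\{0\}$.

(ii) As $M \to \infty$, the vector $v(i,M)$ tends to the $i$th unit vector, which by hypothesis lies outside $\operatorname{cl} C$. So $v(i,M) \notin C$ for all sufficiently large $M$. There are only $p$ indices, so one $M$ serves for all of them. This is (3.2). ∎

In part (ii) the limit is taken along the test vectors, which are given by a formula. The normalized outcomes $y(x)/y_i(x)$ only have to lie above them, and need not have any convergent subsequence. The following example shows the difference.

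EXAMPLE. Let $p=3$, $X=[0,1]$, $f(x)=(x^2,-x^3,x)$ and $\bar x=0$. The point $\bar x$ is efficient, because $f_2(x)<0$ for $x>0$. For such $x$,

$$y(x)/y_1(x)=(1,\,-x,\,1/x).$$

These vectors have no cluster point in $\mathbf{R}^3$ as $x \to 0$. Nevertheless, they lie above $v(1,M)$ as soon as $x \leqslant 1/M$. Hence $v(1,M) \in C$ for every $M>0$, and $\bar x$ is improper under both definitions.

## 4. Comparison of Proofs

We first consider the passage from Benson's definition to Geoffrion's. The argument in [1] begins with a sequence of feasible points whose gain-to-loss ratios are unbounded. It fixes the improving objective, passes to a subsequence on which the set of worsening objectives is constant, and divides by the gain. It then treats separately the case in which further objectives do not worsen. In that case it extracts another subsequence and allows $+\infty$ as a component of the limit. The example above shows that this can happen, so the step needs a repair in order to produce a point of $\mathbf{R}^p$. Huong [6, Proposition 3.2] retains the subsequences and the two cases, and obtains a finite limit by using the domination cone to cancel the additional gains.

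Division by the gain, which we use in Lemma 3.1, is thus Benson's idea, and the use of the cone to discard surplus gains is found in the later proofs. What we remove is the need to know which objectives worsen. The single inequality $v(i,M) \leqslant y(x)/y_i(x)$ covers every sign pattern, so the subsequences and the cases disappear.

For the opposite implication, the argument that goes back to [2, Proposition 1] is written out in [6, Proposition 3.1]. It approximates a nonzero point of $\operatorname{cl} C \cap S$ by a sequence, again fixes the set of worsening objectives along a subsequence, and estimates the ratios. In our proof this is replaced by the neighborhood in part (i), with the same lemma serving both directions.

The work closest to ours in method is that of Weidner [8], whose results we restate here for maximization. She expresses Geoffrion's definition as efficiency with respect to the union of the open cones

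$$\{h \mid h_i>0,\ h_i+Mh_j>0 \text{ for all } j \neq i\}, \qquad i \in J,$$

for some $M>0$ [8, Lemma 5 and Proposition 6]. Part (i) could also be deduced quickly from that description. Using vectors of the form $v(i,M)$ and the same normalization, she shows that these cones lie, for large $M$, inside any convex cone whose interior contains $S \setminus \{0\}$ [8, Proposition 7]. This connects Geoffrion's definition with Henig's. To reach Benson's definition by that route, one still needs Henig's equivalence theorem [5, Theorem 2.1], which supplies such a convex cone by a separation argument. Weidner herself quotes Benson's theorem from [1]. Lemma 3.1 makes the auxiliary cone unnecessary, since it applies to $C$ whether or not $C$ is convex.

## 5. Conclusion

For finitely many objectives and $S=\mathbf{R}^p_+$, both definitions of proper efficiency describe the position of the test vectors relative to the cone $C$. Geoffrion's asks that the vectors $v(i,M)$ lie outside $C$ for some $M$. Benson's amounts to asking that their limits, the unit vectors, lie outside $\operatorname{cl} C$. The two requirements agree because $C$ is a cone that contains every vector lying below one of its points.
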